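# The Exact Rate in a Convergence Criterion for Stationary Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a nonempty closed convex set in a real Hilbert space and let $A$ be strongly monotone and Lipschitz continuous. Sofonea and Tarzia showed that a sequence converges to the solution of $-u\in N_K(Au+f)$ if and only if a certain residual tends to zero. We determine, up to constant factors and for every such problem, the largest error compatible with a residual $\varepsilon$. It is given by a formula involving one slice of $K$, and it depends on $A$ only through the solution and the constants. We then characterize the problems with a linear rate and describe all rates that can occur. For bilateral contact with Tresca friction on a smooth body, under mild conditions on the boundary partition, the rate is $\sqrt\varepsilon$ for all data in three dimensions. In two dimensions it is never better than $\varepsilon\sqrt{\log(1/\varepsilon)}$, and it has this order exactly when the slip is bounded away from zero.

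**Keywords:** stationary inclusion; convergence criterion; lower bound; gap function; Tresca friction; elastic constitutive law

**MSC:** 47J22; 47J20; 49K40; 74M10

## 1. Introduction

A convergence criterion identifies the sequences that approach the solution of a problem. Criteria of this kind are known for elliptic, history-dependent and hemivariational inequalities [1–3]. We are concerned with the one obtained by Sofonea and Tarzia [4] for the inclusion

$$-u\in N_K(Au+f). \tag{1}$$

Here $K$ is a nonempty closed convex subset of a real Hilbert space $X$, $N_K$ is its normal cone, $A$ is strongly monotone and Lipschitz continuous, and $f\in X$. Define the residual

$$\rho(w)=\max\Big\{d(Aw+f,K),\ \sup_{v\in K}\frac{(Aw+f-v,w)}{1+\|v\|}\Big\}.$$

Theorem 2 of [4] states that $u_n\to u$ if and only if $\rho(u_n)\to0$. Its proof bounds the residual by a multiple of the error, but it bounds the error only by a multiple of the square root of the residual. This leads to the following question.

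**Problem 1.** *Given $K$, $A$ and $f$, find the order, as $\varepsilon\to0$, of*

$$E(\varepsilon)=\sup\{\|w-u\| : w\in X,\ \rho(w)\le\varepsilon\}.$$

The function $E$ is the best error estimate that the criterion can provide. A lower bound on $E$ therefore limits every possible refinement of the proof in [4].

The substitution $\xi=Aw+f$ turns (1) into a variational inequality on $K$; see [5] for the well-posedness of such problems. For bounded $K$ and $\xi\in K$, the residual is comparable to Auslender's gap function, whose square-root error bound is classical [6]. Linear bounds for gap functions have been studied in connection with weakly sharp solutions [7–9]. Square-root upper bounds based on duality gaps are also available for Tresca friction [10]. The projection residual, in contrast, always gives a linear bound under our assumptions [6,11], so any loss measured by $E$ is due to the criterion itself. We know of no earlier result that gives the order of $E$ for an arbitrary convex set, or that gives lower bounds on it for the contact problem.

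We solve Problem 1 under the assumptions above and no others. Section 2 contains notation and elementary estimates. Section 3 gives matching upper and lower bounds for $E$ (Theorem 2). Section 4 characterizes the linear rate and lists the possible rates. Sections 5 and 6 apply these results to the contact problem and to the constitutive inclusion of [4]. Section 7 concludes.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Hilbert space, $f\in X$, and

$$K\subset X\ \text{ is nonempty, closed and convex}, \tag{2}$$

$$(Av-Aw,v-w)\ge m\|v-w\|^2,\qquad \|Av-Aw\|\le L\|v-w\|\qquad\forall\,v,w\in X, \tag{3}$$

where $0<m\le L$. The projection onto a closed convex set $S$ is denoted by $P_S$. We write $\varphi\asymp\psi$ when $\varphi(\varepsilon)/\psi(\varepsilon)$ stays between two positive constants for all small $\varepsilon>0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

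**Theorem 1** ([12]; see also [4], Theorem 1)**.** *Under assumptions (2) and (3), inclusion (1) has exactly one solution $u$.*

Set $\sigma=Au+f$ and $b=1+\|u\|+\|\sigma\|$. Inclusion (1) says that $\sigma\in K$ and

$$(z,u)\ge0\qquad\forall\,z\in K-\sigma. \tag{4}$$

For $\varepsilon\ge0$, consider the sets

$$S_\varepsilon=\{z\in K-\sigma:\ (z,u)\le\varepsilon\},\qquad D_\varepsilon=\{y\in X:\ (z,u+y)\ge-\varepsilon\ \ \forall\,z\in K-\sigma\}.$$

Thus $S_\varepsilon$ is a slice of $K$, translated to the origin, and $y\in D_\varepsilon$ means that $-(u+y)$ is an $\varepsilon$-normal to $K$ at $\sigma$. Such sets are standard in second-order convex analysis [13]. Both are closed and convex and contain $0$. For $0\le t\le1$ we have $tS_\varepsilon\subset S_{t\varepsilon}$ and $tD_\varepsilon\subset D_{t\varepsilon}$.

Our answer to Problem 1 involves the quantity

$$\alpha(\varepsilon)=\sup_{z\in S_\varepsilon\setminus\{0\}}\ \min\Big\{d(-2z,S_\varepsilon),\ \frac{\varepsilon}{\|z\|}\Big\}, \tag{5}$$

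with $\alpha(\varepsilon)=0$ if $S_\varepsilon=\{0\}$. A closed convex set that contains $0$ is a subspace exactly when it is invariant under $z\mapsto-2z$. Hence $\alpha$ measures how far the slice is from being a subspace. Since $d(-2z,S_\varepsilon)\le2\|z\|$, we have $\alpha(\varepsilon)\le\sqrt{2\varepsilon}$.

The next lemma makes the computations of [4] quantitative.

**Lemma 1.** *Assume (2) and (3), and let $0<\varepsilon\le1$. Then*

$$\frac{\varepsilon}{b(1+L)}\le E(\varepsilon)\le\sqrt{\frac{b\varepsilon}{m}}. \tag{6}$$

*Moreover, if $\rho(w)\le\varepsilon$, $y=w-u$ and $x=Aw-Au$, then*

$$d(x/b,S_\varepsilon)\le\varepsilon,\qquad -(z,y)\le\varepsilon(1+b+\|z\|)\quad\forall\,z\in S_\varepsilon. \tag{7}$$

**Proof.** Let $y=w-u$ and $x=Aw-Au$. If $\|y\|\le1$ and $v\in K$, then (4) gives

$$(\sigma+x-v,u+y)\le(x,u+y)+(\sigma-v,y)\le b(1+L)\|y\|(1+\|v\|).$$

Also, $d(\sigma+x,K)\le L\|y\|$. Thus $\rho(w)\le b(1+L)\|y\|$, which proves the lower bound in (6).

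Now let $\rho(w)\le\varepsilon$ and put $\bar z=P_K(\sigma+x)-\sigma$, so that $\|\bar z-x\|\le\varepsilon$. Testing with $v=\sigma+z$ and using $(x,u)\ge(\bar z,u)-\varepsilon\|u\|$, we obtain

$$(\bar z,u)+(x,y)-(z,y)\le(z,u)+\varepsilon(b+\|z\|)\qquad\forall\,z\in K-\sigma.$$

The first two terms are nonnegative. The choice $z=0$ gives $m\|y\|^2\le b\varepsilon$ and $\bar z/b\in S_\varepsilon$. This proves the upper bound in (6) and the first part of (7). The choice $z\in S_\varepsilon$ gives the second part. □

## 3. The Exact Rate

To bound $E$ from below, we need elements $w$ with small residual and large error. The difficulty is that the residual tests $Aw+f$ and $w$ together, and these are coupled by an arbitrary nonlinear operator. The following lemma allows the two perturbations to be chosen separately. Its proof moves a point to the graph of $N_K$ by solving an auxiliary inclusion, a device that goes back to Minty [14].

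**Lemma 2.** *Assume (2) and (3). Let $\varepsilon>0$, $x\in S_\varepsilon$, $y\in D_\varepsilon$ and $(x,y)>0$. Then there is $w\in X$ such that*

$$Aw+f\in K,\qquad (Aw+f-v,w)\le\varepsilon\quad\forall\,v\in K, \tag{8}$$

*and*

$$\|w-u\|=\frac{\min\{(x,y)/4,\ \varepsilon\}}{\|x\|+L\|y\|}. \tag{9}$$

*In particular, $E(\varepsilon)$ is at least the right-hand side of (9).*

**Proof.** Put $R=\|x\|+L\|y\|$. For $0\le t\le1/2$, consider the inclusion

$$-(2w_t-u-ty)\in N_K\big(2(Aw_t+f)-\sigma-tx\big). \tag{10}$$

In the unknown $2w_t-u-ty$, it has the form (1) with the operator $v\mapsto2A((v+u+ty)/2)$, which satisfies (3). By Theorem 1 it has a unique solution, and $w_0=u$. Monotonicity of $N_K$, applied at two parameters $s$ and $t$, gives

$$4m\|w_t-w_s\|^2+(t-s)^2(x,y)\le2|t-s|\,R\,\|w_t-w_s\|. \tag{11}$$

It follows that $t\mapsto w_t$ is continuous. Taking $s=0$ and $t=1/2$, we also get $\|w_{1/2}-u\|\ge(x,y)/(4R)$. By the intermediate value theorem, there is $t\in(0,1/2]$ for which $w=w_t$ satisfies (9).

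For this $t$, write

$$\eta=w-u,\qquad \xi=Aw-Au,\qquad p=2\xi-tx,\qquad q=2\eta-ty.$$

Then (10) means that $p\in K-\sigma$ and $(p-z,u+q)\le0$ for all $z\in K-\sigma$. By convexity, $Aw+f=\sigma+\frac12(p+tx)\in K$.

Next, $w=\frac12(u+q)+\frac12(u+ty)$ and $ty\in D_{t\varepsilon}$. Hence, for $v=\sigma+z\in K$,

$$\begin{aligned}(Aw+f-v,w)&=(\xi,\eta)+\tfrac12(p,u)+\tfrac t2(x,u)-\tfrac12(z,u+q)-\tfrac12(z,u+ty)\\&\le(\xi,\eta)-\tfrac12(p,q)+t\varepsilon\\&=-(\xi,\eta)+t(\xi,y)+t(x,\eta)-\tfrac{t^2}{2}(x,y)+t\varepsilon\\&\le t\,(R\|\eta\|+\varepsilon).\end{aligned}$$

Since $R\|\eta\|\le\varepsilon$ and $t\le1/2$, this proves (8). Finally, (8) implies $\rho(w)\le\varepsilon$. □

We can now state the main result.

**Theorem 2.** *Assume (2) and (3). For every $0<\varepsilon\le1$,*

$$\frac{\varepsilon+\alpha(\varepsilon)}{9b(1+L)}\ \le\ E(\varepsilon)\ \le\ \frac{32\,b(1+L)}{m}\,\big(\varepsilon+\alpha(\varepsilon)\big). \tag{12}$$

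**Proof.** Write $S=S_\varepsilon$. We proceed in three steps.

*(Step i) The lower bound.* Let $x\in S\setminus\{0\}$ be such that $\delta=d(-2x,S)>0$. Put

$$n=\frac{-2x-P_S(-2x)}{\delta},\qquad h=(P_S(-2x),n).$$

Then $\|n\|=1$, $h=\max_{z\in S}(z,n)\ge0$ and $(-2x,n)=h+\delta$. Define

$$y=-sn,\qquad s=\min\Big\{\|x\|,\frac{\varepsilon}{h+\delta}\Big\}.$$

We check that $y\in D_\varepsilon$. Given $z\in K-\sigma$, let $\lambda=\max\{1,(z,u)/\varepsilon\}$. Then $z/\lambda\in S$, and so

$$(z,y)\ge-\lambda sh\ge-\max\{\varepsilon,(z,u)\}.$$

Together with (4), this gives $(z,u+y)\ge-\varepsilon$.

We also have $\|y\|\le\|x\|$ and $(x,y)=\frac12\min\{\|x\|(h+\delta),\varepsilon\}$. Lemma 2 now yields

$$E(\varepsilon)\ge\frac{\min\{\delta,\ \varepsilon/\|x\|\}}{8(1+L)}.$$

Therefore $\alpha(\varepsilon)\le8(1+L)E(\varepsilon)$. Adding the first inequality in (6) proves the lower bound.

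*(Step ii) Iterated reflections.* Put $a=\varepsilon+\alpha(\varepsilon)$. Suppose that the upper bound fails. Then there is $w$ with $\rho(w)\le\varepsilon$ whose error $r=\|w-u\|$ satisfies

$$r>32\,b(1+L)\,a/m. \tag{13}$$

Let $y=w-u$ and $x=Aw-Au$, and define

$$z_0=P_S(x/b),\qquad z_{k+1}=P_S(-2z_k),\qquad \zeta_k=(-2)^{-k}z_k.$$

Let $N$ be the first index with $\|z_N\|>\varepsilon/a$, and let $N=\infty$ if there is none. For $k<N$, either $z_k=0$ or $\varepsilon/\|z_k\|\ge a>\alpha(\varepsilon)$. In both cases (5) gives $\|z_{k+1}+2z_k\|\le a$, that is, $\|\zeta_{k+1}-\zeta_k\|\le2^{-k-1}a$. By (7) and (13), every finite $k\le N$ satisfies

$$\|\zeta_k-x/b\|\le2a\le\frac{mr}{2b}.$$

Since $(x,y)\ge mr^2$ and $\|x\|\le Lr$, it follows that

$$(\zeta_k,y)\ge\frac{mr^2}{2b},\qquad \frac{mr}{2b}\le\|\zeta_k\|\le\frac{2Lr}{b}. \tag{14}$$

Thus $\|z_k\|\ge2^kmr/(2b)$ for these $k$, and $N$ is finite.

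*(Step iii) The contradiction.* If $N=0$, then $\varepsilon<2Lar/b$ by (14). By (6), we get $mr^2\le b\varepsilon<2Lar$, contrary to (13).

Let $N\ge1$. Since $0\in S$, we have $\|z_N\|\le2\|z_{N-1}\|$. Hence both $z_{N-1}$ and $z_N$ have norms between $\varepsilon/(2a)$ and $2\varepsilon/a\le2$. Let $k$ be the odd number among $N-1$ and $N$. By (14) and (7),

$$\frac{mr\varepsilon}{8La}\le\frac{mr}{4L}\|z_k\|\le2^k(\zeta_k,y)=-(z_k,y)\le(3+b)\varepsilon\le4b\varepsilon.$$

So $r\le32\,bLa/m$, which again contradicts (13). □

The elements used in Step i satisfy (8). Consequently, requiring exact feasibility and dropping the weight $1+\|v\|$ from the criterion would not remove the term $\alpha(\varepsilon)$.

Since $\alpha$ and $b$ depend only on $K$, $u$ and $\sigma$, we have the following consequence.

**Corollary 1.** *Assume (2) and (3). Let $A'$ be another strongly monotone Lipschitz continuous operator, and let $f'=\sigma-A'u$. Then the functions $E$ associated with $(K,A,f)$ and with $(K,A',f')$ have the same order. In particular, $E$ has the same order as for the projection problem $A'=I$, $f'=\sigma-u$.*

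The next test for the square root follows at once from Lemma 2 and (6).

**Corollary 2.** *Assume (2) and (3). Suppose that there is $M\ge1$ such that, for every small $t>0$, one can find $x\in S_{Mt^2}$ and $y\in D_{Mt^2}$ with $\|x\|+\|y\|\le Mt$ and $(x,y)\ge t^2/M$. Then $E\asymp\sqrt\varepsilon$.*

## 4. Some Applications

**(a)** *We first identify the problems for which the criterion loses nothing.* Let $B_r$ denote the closed ball of radius $r$ centered at $0$.

**Theorem 3.** *Assume (2) and (3). Then $E\asymp\varepsilon$ if and only if there are a closed subspace $Y\subset X$ and constants $r,\kappa>0$ such that*

$$Y\cap B_r\subset K-\sigma,\qquad d(z,Y)\le\kappa\,(z,u)\quad\forall\,z\in(K-\sigma)\cap B_r. \tag{15}$$

**Proof.** Assume (15). By (4), $Y\perp u$, so $Y\cap B_r\subset S_0$. Let $z\in S_\varepsilon$. If $\|z\|\le r/2$, then $-2P_Yz\in S_0$, and hence $d(-2z,S_\varepsilon)\le2\kappa\varepsilon$. Otherwise, $\varepsilon/\|z\|\le2\varepsilon/r$. Thus $\alpha(\varepsilon)=O(\varepsilon)$, and Theorem 2 applies.

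Conversely, assume $E\asymp\varepsilon$. By Theorem 2 and the bound $\alpha(\varepsilon)\le\sqrt{2\varepsilon}$, there is $\kappa$ with $\alpha(\varepsilon)<\kappa\varepsilon$ on $(0,1]$. Therefore

$$d(-2z,S_\varepsilon)\le\kappa\varepsilon\qquad\forall\,z\in S_\varepsilon\cap B_{1/\kappa},\quad 0<\varepsilon\le1. \tag{16}$$

Letting $\varepsilon\to0$, we find that $-2z\in S_0$ whenever $z\in S_0\cap B_{1/\kappa}$. So the convex cone $Y$ generated by $S_0$ is a subspace.

For a unit vector $e\in Y$, put $t^*=\sup\{t:\pm te\in S_0\}>0$. If $t^*\le1/\kappa$, then $\pm2t^*e\in S_0$, which is impossible. Hence $Y\cap B_{1/\kappa}=S_0\cap B_{1/\kappa}$. This proves that $Y$ is closed and gives the first part of (15), with $r=\min\{1/(2\kappa),1/b\}$.

For the second part we iterate, as in the proof of the open mapping theorem. Let $z\in(K-\sigma)\cap B_r$ and $\varepsilon=(z,u)\le1$. We may assume that $\varepsilon>0$. Put $z'=P_{S_\varepsilon}(-2z)$ and $z''=P_{S_\varepsilon}(-2z')$. Then $\|z'\|\le2r$ and $\|z''\|\le4r$. Two applications of (16) give $\|z''-4z\|\le3\kappa\varepsilon$. Thus $z''/4$ belongs to $S_{\varepsilon/4}\cap B_r$ and lies within $3\kappa\varepsilon/4$ of $z$.

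Repeating the construction with $\varepsilon/4,\varepsilon/16,\dots$, we obtain a Cauchy sequence. Its limit belongs to $S_0\subset Y$ and lies within $\kappa\varepsilon$ of $z$. □

The case $Y=\{0\}$ is sharpness of the solution in the sense of [7,8]. For a polyhedron in $\mathbb R^n$, Hoffman's inequality reduces (15) to the familiar nondegeneracy condition that $\sigma$ lies in the relative interior of the face $\sigma+S_0$.

**(b)** *We now describe all the rates that can occur.* Let $\Psi$ be the class of continuous, concave, nondecreasing functions $\psi$ on $[0,1]$ with $\psi(0)=0<\psi(1)$.

**Theorem 4.** *Under assumptions (2) and (3), $E\asymp\psi$ for some $\psi\in\Psi$ with $\psi(\varepsilon)=O(\sqrt\varepsilon)$. Conversely, let $\psi\in\Psi$, let $A$ be any operator on $\mathbb R^2$ satisfying (3), and take*

$$K=\{(s,t):\ 0\le t\le1,\ |s|\le\psi(t)\},\qquad f=-A(0,1).$$

*Then $E\asymp\min\{\psi(\varepsilon),\varepsilon/\psi(\varepsilon)\}$. In particular, every $\psi\in\Psi$ with $\psi(\varepsilon)=O(\sqrt\varepsilon)$ occurs as a rate.*

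**Proof.** By Corollary 1, we may take $A=I$ for the first assertion. Then $\rho$ is convex and $\rho(u)=0$. Hence $E$ is nondecreasing and $E(\varepsilon)/\varepsilon$ is nonincreasing. The function $\psi(\varepsilon)=\inf_{0<s\le1}(1+\varepsilon/s)E(s)$ therefore satisfies $E\le\psi\le2E$ on $(0,1]$. By (6), it has the required properties.

In the example, $u=(0,1)$, $\sigma=0$ and $S_\varepsilon=K\cap\{t\le\varepsilon\}$. Since $\varepsilon\psi(1)\le\psi(\varepsilon)\le\psi(1)$, both $\psi(\varepsilon)$ and $\varepsilon/\psi(\varepsilon)$ are at least $c\varepsilon$.

Every $z=(s,t)\in S_\varepsilon$ satisfies $\|z\|\le C\psi(\varepsilon)$, so $\alpha(\varepsilon)\le C\psi(\varepsilon)$. If $|s|\le\psi(\varepsilon)/2$, then $(-2s,\varepsilon)\in S_\varepsilon$ and $d(-2z,S_\varepsilon)\le3\varepsilon$. Otherwise, $\varepsilon/\|z\|\le2\varepsilon/\psi(\varepsilon)$. Hence $\alpha(\varepsilon)\le C\varepsilon/\psi(\varepsilon)$ as well.

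Finally, the point $z=(\psi(\varepsilon),\varepsilon)$ satisfies $d(-2z,S_\varepsilon)\ge\psi(\varepsilon)$ and $\varepsilon/\|z\|\ge c\varepsilon/\psi(\varepsilon)$. The conclusion follows from Theorem 2. □

For the boundary $t=|s|^p$ with $p>1$, the rate is $\varepsilon^{\max\{1/p,\,1-1/p\}}$. The parabola is the worst case, and both sharper and flatter boundaries improve the rate.

## 5. An Example in Contact Mechanics

We turn to the bilateral contact problem with Tresca friction in Section 5 of [4]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$ and outward normal $\boldsymbol\nu$. The boundary is partitioned into measurable sets $\Gamma_1$ (clamped), $\Gamma_2$ (loaded) and $\Gamma_3$ (in contact). We assume that

$$\operatorname{meas}\Gamma_1>0,\qquad \operatorname{meas}\Gamma_3>0,\qquad \operatorname{meas}(\Gamma_3\cap\overline{\Gamma_1})=0. \tag{17}$$

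Let $\mathbb S^d$ be the space of symmetric matrices, $Q=L^2(\Omega;\mathbb S^d)$, and let $e(\mathbf v)$ be the linearized strain. By Korn's inequality,

$$V=\{\mathbf v\in H^1(\Omega)^d:\ \mathbf v=\mathbf 0\text{ on }\Gamma_1,\ \ \mathbf v\cdot\boldsymbol\nu=0\text{ on }\Gamma_3\}$$

is a Hilbert space with norm $\|e(\mathbf v)\|_Q$. Let $\mathbf f\in V$ represent the loads and let $g>0$ be the friction bound. Set

$$K=\Big\{\tau\in Q:\ (\tau,e(\mathbf v))_Q+g\int_{\Gamma_3}|\mathbf v|\,da\ge(\mathbf f,\mathbf v)_V\quad\forall\,\mathbf v\in V\Big\}.$$

The strain field solves

$$-\omega\in N_K(A\omega), \tag{18}$$

where the elasticity operator $A:Q\to Q$ is assumed to satisfy (3).

We recall the usual description by a friction multiplier [15]. Let $Q_0=e(V)^\perp$, and let $\Lambda$ be the set of measurable tangential fields $\boldsymbol\mu$ on $\Gamma_3$ with $|\boldsymbol\mu|\le g$. For a bounded field $\boldsymbol\mu$, define $T\boldsymbol\mu\in e(V)$ by

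$$(T\boldsymbol\mu,e(\mathbf v))_Q=\int_{\Gamma_3}\boldsymbol\mu\cdot\mathbf v\,da\qquad\forall\,\mathbf v\in V.$$

The Hahn–Banach theorem in $L^1(\Gamma_3)^d$ gives $K=e(\mathbf f)+T\Lambda+Q_0$. In particular, $\sigma=A\omega\in e(\mathbf f)+T\boldsymbol\lambda+Q_0$ for some $\boldsymbol\lambda\in\Lambda$, the tangential stress. By (4), $\omega=e(\mathbf u)$ for a displacement $\mathbf u\in V$, and

$$\boldsymbol\lambda\cdot\mathbf u=-g|\mathbf u|\quad\text{a.e. on }\Gamma_3. \tag{19}$$

**Theorem 5.** *Assume (3) and (17), and let $E$ be associated with (18).*

*(a) If $d=3$, then $E\asymp\sqrt\varepsilon$.*

*(b) If $d=2$ and $|\boldsymbol\lambda|<g$ on a subset of $\Gamma_3$ of positive measure, then $E\asymp\sqrt\varepsilon$.*

*(c) Let $d=2$ and $s_*=\operatorname{ess\,inf}_{\Gamma_3}|\mathbf u|$. If $s_*>0$, then $E\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. If $s_*=0$, then $E(\varepsilon)/\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)\to\infty$ as $\varepsilon\to0$.*

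**Proof.** We use test pairs $x=T(\boldsymbol\mu-\boldsymbol\lambda)$ and $y=e(\mathbf v)$, with $\boldsymbol\mu\in\Lambda$ and $\mathbf v\in V$. Unless indicated otherwise, integrals are over $\Gamma_3$. We have $(x,y)_Q=\int(\boldsymbol\mu-\boldsymbol\lambda)\cdot\mathbf v$, and the description of $K$ gives

$$\int(\boldsymbol\mu-\boldsymbol\lambda)\cdot\mathbf u\le\varepsilon\iff x\in S_\varepsilon,\qquad \int\big(g|\mathbf u+\mathbf v|+\boldsymbol\lambda\cdot(\mathbf u+\mathbf v)\big)\le\varepsilon\ \Longrightarrow\ y\in D_\varepsilon. \tag{20}$$

By (19), the last integral is at most $2g\|\mathbf v\|_{L^1(\Gamma_3)}$.

*(Step i) Slip in three dimensions.* Assume that $J=g\int|\mathbf u|>0$. Extend $\boldsymbol\nu$ smoothly to $\overline\Omega$, and take

$$\boldsymbol\mu=\cos t\ \boldsymbol\lambda-\sin t\ \boldsymbol\nu\times\boldsymbol\lambda\in\Lambda,\qquad \mathbf v=t\,\boldsymbol\nu\times\mathbf u\in V.$$

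By (19), the two integrals in (20) equal $(1-\cos t)J$ and $(\sqrt{1+t^2}-1)J$, respectively. Moreover, $(x,y)_Q=Jt\sin t$ and $\|x\|+\|y\|\le Ct$. Corollary 2 gives $E\asymp\sqrt\varepsilon$.

*(Step ii) Stick in three dimensions.* We first fix some notation, which is also used below. Given $G\subset\Gamma_3$ of positive measure, (17) allows us to choose a density point $\mathbf p_0\notin\overline{\Gamma_1}$ of $G$. Put $G_r=G\cap B(\mathbf p_0,r)$. Let $\mathbf t$ be a smooth field that is a unit tangent to $\Gamma$ near $\mathbf p_0$. Then $\varphi\mathbf t\in V$ for every Lipschitz function $\varphi$ supported close enough to $\mathbf p_0$. The function

$$\varphi_r(\mathbf p)=\min\{r,(2r-|\mathbf p-\mathbf p_0|)_+\}$$

satisfies

$$\|\varphi_r\mathbf t\|_V\le Cr^{d/2},\qquad \|\varphi_r\|_{L^1(\Gamma)}\le Cr^d. \tag{21}$$

Now assume that $d=3$ and $J=0$, and take $G=\Gamma_3$. For each small $r$, choose the sign of $\mathbf t$ so that $\int_{G_r}\boldsymbol\lambda\cdot\mathbf t\le0$. Let $\boldsymbol\mu=g\mathbf t$ on $G_r$ and $\boldsymbol\mu=\boldsymbol\lambda$ elsewhere, and let $\mathbf v=\varphi_r\mathbf t$. Then

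$$x\in S_0,\qquad y\in D_{Cr^3},\qquad (x,y)_Q\ge gr\operatorname{meas}G_r\ge cr^3.$$

The trace embedding $H^1(\Omega)\to L^4(\Gamma)$ gives $\|x\|\le C\|\boldsymbol\mu-\boldsymbol\lambda\|_{L^{4/3}}\le Cr^{3/2}$. Corollary 2, with $t=r^{3/2}$, completes the proof of (a).

*(Step iii) Two estimates in the plane.* Let $d=2$. We now take $\mathbf t$ to be a smooth field on $\overline\Omega$ that is a unit tangent on all of $\Gamma$. Let $\psi$ be a function on $\Gamma_3$, extended by zero, with $|\psi|\le2g$, and let $0<a\le1/2$. We claim that

$$\|T(\psi\mathbf t)\|\le Ca\sqrt{\log(1/a)}\qquad\text{if }\|\psi\|_{L^1}\le a, \tag{22}$$

$$\|T(\psi\mathbf t)\|\le Ca\qquad\text{if }\textstyle\int\psi=0\text{ and }\psi\text{ is supported in an arc of length }a. \tag{23}$$

By the trace theorem, $\|T(\psi\mathbf t)\|\le C\|\psi\|_{H^{-1/2}(\Gamma)}$. On each component of $\Gamma$, the square of the latter norm is comparable to $\sum_k|\hat\psi_k|^2/(1+|k|)$, where the $\hat\psi_k$ are the Fourier coefficients in arc length. The terms with $|k|>1/a$ contribute at most $Ca\|\psi\|_{L^2}^2\le Ca^2$. For the remaining terms, use $|\hat\psi_k|\le Ca$ in case (22) and $|\hat\psi_k|\le C|k|a^2$ in case (23). This proves the claim.

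*(Step iv) Proof of (b).* Choose $\kappa>0$ so that $G=\{|\boldsymbol\lambda|\le g-\kappa\}$ has positive measure. By (19), $\mathbf u=\mathbf 0$ a.e. on $G$. Put $G_r'=G_{3r}\setminus G_{2r}$. The measures of $G_r$ and $G_r'$ are both asymptotic to $2r$. Hence, for small $r$, the function

$$\psi=\frac\kappa2\Big(\mathbf 1_{G_r}-\frac{\operatorname{meas}G_r}{\operatorname{meas}G_r'}\,\mathbf 1_{G_r'}\Big)$$

has mean zero and satisfies $|\psi|\le\kappa$.

Take $\boldsymbol\mu=\boldsymbol\lambda+\psi\mathbf t$ and $\mathbf v=\varphi_r\mathbf t$. By (20), (21) and (23), we have $x\in S_0$, $y\in D_{Cr^2}$ and $\|x\|+\|y\|\le Cr$. Also, $(x,y)_Q=\frac12\kappa r\operatorname{meas}G_r\ge cr^2$. Corollary 2 applies with $t=r$.

*(Step v) The upper bound in (c).* Let $s_*>0$. Every $z\in S_\varepsilon$ has the form $T(\psi\mathbf t)+q$, where $q\in Q_0$, $\psi\mathbf t=\boldsymbol\mu-\boldsymbol\lambda$ and $\boldsymbol\mu\in\Lambda$. The vectors $\psi\mathbf t$ and $\mathbf u$ are collinear, and their inner product is nonnegative by (19). Thus

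$$s_*\|\psi\|_{L^1}\le\int\psi\,\mathbf t\cdot\mathbf u\le\varepsilon.$$

Since $Q_0\subset S_\varepsilon$, estimate (22) gives, for small $\varepsilon$,

$$d(-2z,S_\varepsilon)\le2\|T(\psi\mathbf t)\|\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$

The upper bound follows from Theorem 2.

*(Step vi) The lower bounds in (c).* Fix $\theta>s_*$. In this step, $c$ and $C$ do not depend on $\theta$. After changing the sign of $\mathbf t$ if necessary, the set

$$G=\{|\mathbf u|\le\theta,\ \boldsymbol\lambda\cdot\mathbf t\le0\}\subset\Gamma_3$$

has positive measure. For small $r$, we have $r\le\operatorname{meas}G_r\le3r$.

Put $\varepsilon=3g\theta r$ and $\boldsymbol\mu=\boldsymbol\lambda+g\mathbf 1_{G_r}\mathbf t\in\Lambda$. Then $x\in S_\varepsilon$, and $\|x\|\le Cr\sqrt{\log(1/r)}$ by (22). For a small fixed $r_0$, take

$$\mathbf v(\mathbf p)=r\Big(\log\frac{r_0}{\max\{r,|\mathbf p-\mathbf p_0|\}}\Big)_+\mathbf t(\mathbf p).$$

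Integration gives $\|y\|\le Cr\sqrt{\log(1/r)}$ and $\|\mathbf v\|_{L^1(\Gamma)}\le Crr_0$. We may therefore choose $r_0$, depending on $\theta$ but not on $r$, so that $y\in D_\varepsilon$. For small $r\le r_0^2$,

$$(x,y)_Q=gr\log(r_0/r)\operatorname{meas}G_r\ge\tfrac12gr^2\log(1/r).$$

The right-hand side is $o(\varepsilon)$, so Lemma 2 gives $E(\varepsilon)\ge cr\sqrt{\log(1/r)}$ for all small $r$. Consequently,

$$\liminf_{\varepsilon\to0}\frac{E(\varepsilon)}{\varepsilon\sqrt{\log(1/\varepsilon)}}\ge\frac c\theta .$$

Since $\theta>s_*$ is arbitrary, both assertions in (c) follow. □

Both planar rates can occur for the same body under the same load.

**Example 1.** Let $\Omega=\{1<|\mathbf p|<2\}\subset\mathbb R^2$, with $\Gamma_3$ the inner circle and $\Gamma_1$ the outer circle, and let $A=I$. Write $r=|\mathbf p|$ and $\mathbf p^\perp=(-p_2,p_1)$. Put $\mathbf u_0=(2-r)(r-1)\mathbf p^\perp$ and apply the body force $-\operatorname{Div}e(\mathbf u_0)$. The fields $\mathbf p^\perp$ and $r^{-2}\mathbf p^\perp$ are harmonic and divergence free. A direct computation then shows that

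$$\mathbf u=\mathbf u_0+\tfrac18(1-2g)_+\,(4r^{-2}-1)\,\mathbf p^\perp,\qquad \boldsymbol\lambda=-\min\{g,\tfrac12\}\,\mathbf p^\perp$$

solve the problem. By Theorem 5, $E\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ for $g<1/2$, and $E\asymp\sqrt\varepsilon$ for $g>1/2$.

Mechanically, the difference between the dimensions comes from the direction of the friction force. In three dimensions, a sliding point can rotate this force by an angle $t$ at a cost of order $t^2$ in the residual. In the plane there is no such rotation, and uniform slip leaves only a logarithmic loss.

## 6. An Application in Solid Mechanics

Section 6 of [4] models an elastic element in parallel with a constrained rigid–elastic element by the inclusion

$$-\omega\in N_K(A\omega+\Sigma), \tag{24}$$

where $\Sigma$ is the total stress and $-\omega$ is the strain. We consider this law first at one material point and then over a whole body. The deviatoric part of $\tau$ is denoted by $\tau^D$.

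**Theorem 6.** *Let $d\in\{2,3\}$, assume (3), and let $E$ be associated with (24).*

*(a) Let $X=\mathbb S^d$ and $K=\{\tau:\|\tau^D\|\le k\}$, with $k>0$. Then $E\asymp\varepsilon$ if $\|\Sigma^D\|<k$, and $E\asymp\sqrt\varepsilon$ otherwise.*

*(b) Let $X=L^2(\Omega;\mathbb S^d)$, with $\Omega$ a bounded domain, and $K=\{\tau:\tau\in\mathcal C\text{ a.e.}\}$. Assume that $\mathcal C\subset\mathbb S^d$ is nonempty, closed, convex and not an affine subspace. Then $E\asymp\sqrt\varepsilon$ for every $\Sigma\in X$.*

**Proof.** (a) The point $\sigma=A\omega+\Sigma$ is interior to $K$ only if $\omega=0$. The criterion then depends on $A(0)+\Sigma$, so we first note the convention of [4] for this law: $A$ is linear there, and in part (a) we assume, in addition to (3), that $A(0)=0$.

If $\|\Sigma^D\|<k$, then $\omega=0$ and $\sigma=\Sigma$ is interior to $K$. Theorem 3 applies with $Y=X$.

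Otherwise, $\sigma$ lies on the boundary of $K$. Thus $\sigma^D=kn$ and $\omega=-an$, where $n$ is a unit deviator and $a\ge0$. If $a=0$, apply Corollary 2 with $x=y=-tn\in S_0\cap D_0$. If $a>0$, choose a unit deviator $n'\perp n$ and put

$$x=k\big((\cos t-1)n+\sin t\ n'\big),\qquad y=tn'.$$

Then $(x,\omega)=ak(1-\cos t)$ and $(x,y)=kt\sin t$. For all $z\in K-\sigma$, we have $(z,\omega+y)\ge k(a-\sqrt{a^2+t^2})$. Corollary 2 applies again.

(b) By separation, there is $n\in\mathbb S^d$ such that $\tau\mapsto n\cdot\tau$ is bounded above and nonconstant on $\mathcal C$. If $n\cdot\sigma$ equals the infimum of this function a.e., then that infimum is finite, and we replace $n$ by $-n$. In either case, there are $\tau_0\in\mathcal C$, $\kappa>0$ and a set $G\subset\Omega$ of positive measure on which $\sigma$ and $\omega$ are bounded and $n\cdot(\sigma-\tau_0)\ge\kappa$.

For small $t$, choose $G_t\subset G$ of measure $t^2$, and put

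$$x=(\tau_0-\sigma)\mathbf 1_{G_t},\qquad y=-n\mathbf 1_{G_t}.$$

Then $x\in S_{Ct^2}$, $\|x\|+\|y\|\le Ct$ and $(x,y)\ge\kappa t^2$. By (4) and the choice of $n$, we also have $y\in D_{Ct^2}$. Corollary 2 completes the proof. □

We stress that part (a) uses the normalization $A(0)=0$ introduced in its proof, which holds for the linear law of [4]. For a general operator satisfying (3), the threshold in (a) must be read with $\Sigma+A(0)$ in place of $\Sigma$.

At a single point, the von Mises criterion thus gives a linear estimate exactly below the yield limit. For stress fields this advantage disappears, even far from yield, because an admissible perturbation can reach the yield surface on a set of small measure.

## 7. Conclusions

For a strongly monotone Lipschitz continuous operator and any nonempty closed convex set, the criterion of [4] has the exact rate $\varepsilon+\alpha(\varepsilon)$. Once the solution and the point $Au+f$ are fixed, changing the operator affects only the constants. Under the assumptions of Section 5, the square root cannot be improved for any data in the three-dimensional Tresca problem, and no planar Tresca problem has a linear rate.

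One planar case is not evaluated here: the friction bound is attained almost everywhere, while the slip has essential infimum zero. Theorem 2 still gives the order of $E$ through $\alpha$, and Theorem 5(c) bounds it from below. It would be interesting to express this order in terms of the behavior of the slip near its zeros.
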